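# Beyond Graph Filters: A Sharp Denoising Threshold at Every Level of the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph diffusion models rely on networks that denoise adjacency matrices, but little is known about how much noise a given architecture can remove. We answer this question for polynomial networks at every level of the Weisfeiler–Leman hierarchy, on block models with $n$ nodes and $k\asymp\sqrt n$ blocks. The best order-$r$ network of bounded depth and degree, with unrestricted width and weights, sees each clean edge through its noisy copy and one Gaussian channel. The signal-to-noise ratio of that channel is a generating function of graphs of treewidth at most $r$. Its radius of convergence is a sharp threshold, and the threshold improves strictly at every order. Graph filters stop at the Kesten–Stigum bound, while order two has a better threshold with an explicit formula. For self-avoiding networks of growing size, the normalized Frobenius loss jumps from one to zero at the same thresholds. With $k=n^c$ blocks, $1/2<c<1$, these networks tolerate edge flips up to rate $n^{-(2c-1)/r}$, so consecutive orders differ by a power of $n$.

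## 1 Introduction

Designing a graph diffusion model largely means choosing its denoiser (Vignac et al., 2023). Khalafi et al. (2026) identified two mechanisms by which attention denoises a graph. Graph filters clean the eigenvalues, and are optimal among spectral rules for a fixed number of blocks. The softmax improves the eigenvectors, which they prove when the total noise energy is small. This leaves the basic question open: *how much noise can these operations remove, and can a more expressive architecture remove more?*

Expressiveness is usually measured by the Weisfeiler–Leman (WL) hierarchy. Its levels are separated by specially constructed graphs (Cai et al., 1992). However, the lowest level already identifies almost every graph (Babai et al., 1980), so the separation says nothing about noisy data. We show that, for polynomial networks, each level has its own statistical threshold on the block model used by Khalafi et al.

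The argument has three parts. We (i) compute the exact asymptotic performance of every bounded-size network class described by a minor-closed family of graphs. The difficulty is that weights depending on $n$ can cancel leading terms and expose much denser subgraphs. We show that such cancellations gain nothing. We then (ii) locate the thresholds of graph filters and of each WL level. Finally, we (iii) pass to self-avoiding networks of growing size, for which the whole graph is either denoised or not denoised at all.

Our results are the following.

- **C1. Exact performance of each architecture class.** A network class is asymptotically equivalent to an explicit Gaussian channel (Theorem 1).
- **C2. A strict hierarchy.** At every constant noise level, order two strictly improves on graph filters, and order $r+1$ on order $r$ (Proposition 1).
- **C3. All-or-nothing denoising.** For self-avoiding networks, the Frobenius loss jumps at the same thresholds (Theorem 2).
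- **C4. Polynomial gaps.** With polynomially more than $\sqrt n$ blocks, consecutive orders of self-avoiding networks tolerate polynomially different amounts of noise (Theorem 3).

### 1.1 Literature review

**Expressiveness.** Level $r$ of the WL hierarchy corresponds to homomorphism counts of graphs of treewidth at most $r$ (Dvořák, 2010; Dell et al., 2018). Geerts and Reutter (2022) and Puny et al. (2023) apply this view to network architectures. Exact subgraph counts involve all quotients of a graph, which can have larger treewidth (Curticapean et al., 2017). Montanari and Wein (2022) showed that tree polynomials and message passing are optimal among constant-degree estimators of a rank-one matrix. Fu et al. (2026) extended the optimality of message passing to sublinear degree. Our setting is one in which trees do not suffice.

**Many blocks.** For $k\ll\sqrt n$, low-degree polynomials stop at the Kesten–Stigum bound, while for larger $k$ this bound can be crossed (Chin et al., 2025). Carpentier et al. (2025) located the threshold of unrestricted low-degree polynomials at the level of exponents, and reached it by counting motifs. These results do not distinguish architectures. For a single planted clique of size $\Theta(\sqrt n)$, Alon et al. (1998) improve the constant by enumerating tuples of nodes, and Kunisky and Mao (2026) draw on the enumeration of bounded-treewidth graphs. These works are the closest precedents for our upper bounds.

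**Techniques.** Gaussian limits of centered subgraph counts go back to Janson (1994). Lemma 3 uses the duality method of Sohn and Wein (2025), with a new certificate. The estimator in Theorem 2 adapts the self-avoiding walks of Hopkins and Steurer (2017). The subtraction in Lemma 2 is modeled on the renormalization of Feynman diagrams.

## 2 Denoising Graphs with Networks of Order $r$

**Problem Setup.** The labels $z_1,\dots,z_n$ are independent and uniform on $[k]$. The clean adjacency is $A_{ij}=\mathbf 1\{z_i=z_j\}$. Given the labels, the noisy graph has independent edges

$$\tilde A_{ij}\sim\mathrm{Bernoulli}(q+\lambda A_{ij}),\qquad i<j,\qquad 0<q<q+\lambda<1 .$$

Flipping each entry with probability $\varepsilon$ gives $q=\varepsilon$ and $\lambda=1-2\varepsilon$. Put

$$Y_{ij}=\frac{\tilde A_{ij}-q}{\sqrt{q(1-q)}}\quad(i\ne j),\qquad Y_{ii}=0,\qquad \chi=\frac{\lambda^2}{q(1-q)} .$$

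By symmetry we study the output $f$ of a denoiser at the pair $(1,2)$. Let $\mathbb P_a$ be the law given $A_{12}=a$. We measure $f$ by its classification error and its normalized Frobenius loss,

$$\mathrm{err}(f)=\mathbb P_0(f>0)+\mathbb P_1(f\le0),\qquad \ell(f)=\frac{\mathbb E(f-A_{12})^2}{\mathrm{Var}(A_{12})}.$$

The best constant output has value $1$ under both criteria.

**Assumption 1.** The parameters $q,\lambda$ are fixed, and $n/k^2\to x\in(0,\infty)$.

### 2.1 Each Architecture Sees a Gaussian Channel

A *polynomial network of order $r$* works with $r+1$ node indices. It starts from the arrays $\tilde A_{ij}$ and $\mathbf 1\{i=j\}$. It repeatedly takes linear combinations, entrywise products, and sums over one index. This is the polynomial version of $r$-dimensional (folklore) WL.

A *motif* $F$ is a simple graph with two roots, $1$ and $2$, taken up to isomorphisms fixing each root. It has $v(F)$ *inner* (non-root) vertices, $e(F)$ edges, and $\mathrm{aut}(F)$ automorphisms fixing each root. Let $F^+$ be $F$ with the edge $12$ added if it is absent. Define

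$$\hom_F=\sum_{\varphi}\prod_{uw\in E(F)}Y_{\varphi(u)\varphi(w)},$$

where $\varphi$ runs over all maps $V(F)\to[n]$ fixing the roots. For a minor-closed class of graphs $\mathcal M$ containing the single edge, set

$$\mathcal N(\mathcal M,D)=\mathrm{span}\{\hom_F:\ F^+\in\mathcal M,\ v(F)\le D\}.$$

The coefficients may depend arbitrarily on $n$. We use three choices of $\mathcal M$.

1. **Graph filters:** graphs of maximum degree at most two. This class contains the graph convolutional attention scores $\eta(\tilde A)$ of Khalafi et al. for polynomial $\eta$. The coefficients of $\eta$ may themselves be symmetric polynomials of the spectrum.
2. **Order two:** graphs of treewidth at most two. This class allows any alternation of matrix products and entrywise polynomials.
3. **Order $r$:** graphs of treewidth at most $r$. Expanding an order-$r$ network gives such motifs, because the indices in use at each summation form the bags of a tree decomposition. Conversely, each such $\hom_F$ is computed along its decomposition. Bounded depth and degree give bounded $D$, whatever the width.

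A motif is *essential* if every vertex and edge lies on a path between the roots. Its *pieces* are the components of $F-\{1,2\}$, each with its edges to the roots. An essential motif is *prime* if it has one piece and lacks the edge $12$. Define

$$G_{\mathcal M,D}=\sum_{F\text{ essential}}\frac{x^{v(F)}\chi^{e(F)}}{\mathrm{aut}(F)},\qquad \gamma_{\mathcal M,D}=\sum_{F\text{ prime}}\frac{x^{v(F)}\chi^{e(F)}}{\mathrm{aut}(F)},$$

with both sums restricted to $F^+\in\mathcal M$ and $v(F)\le D$.

Let $\mathsf e(\gamma)$ be the least sum of error probabilities for deciding $a\in\{0,1\}$ from two independent observations, with laws $\mathrm{Bernoulli}(q+\lambda a)$ and $N(a\sqrt\gamma,1)$. It is positive for finite $\gamma$ and tends to zero as $\gamma\to\infty$.

**Theorem 1 (Gaussian equivalence).** *Under Assumption 1, for every $\mathcal M$ and every fixed $D$,*

$$\inf_{f\in\mathcal N(\mathcal M,D)}\mathrm{err}(f)\longrightarrow\mathsf e(\gamma_{\mathcal M,D}),\qquad \inf_{f\in\mathcal N(\mathcal M,D)}\ell(f)=1-\frac{G_{\mathcal M,D}+o(1)}{k}.$$

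The proof, in Appendix B.4, rests on two lemmas. Write $:\!\cdot\!:$ for the Wick product under the block model (Appendix B.1). For a rooted multigraph $H$ without isolated inner vertices, let

$$W_H=n^{-v(H)/2}\sum_\varphi :\!\prod_{uw\in E(H)}Y_{\varphi(u)\varphi(w)}\!:\ .$$

Call a motif *reduced* if it has neither isolated inner vertices nor the edge $12$. For each reduced motif $B$ with one piece, take an independent variable $\xi_B\sim N(a\theta_B,\mathrm{aut}(B))$. Here $\theta_B=(x^{v(B)}\chi^{e(B)})^{1/2}$ if $B$ is prime, and $\theta_B=0$ otherwise. If a reduced motif $F$ has $t_B$ pieces of type $B$, let

$$w_F=\prod_B \mathrm{aut}(B)^{t_B/2}\,\mathrm{He}_{t_B}\!\Big(\xi_B/\sqrt{\mathrm{aut}(B)}\Big),$$

where $\mathrm{He}_t$ is the monic Hermite polynomial.

**Lemma 1 (Limit of the Wick statistics).** *Under Assumption 1 and $\mathbb P_a$, the variables $W_F$, for $F$ reduced, converge jointly in law and in moments to the $w_F$. In the limit they are independent of $\tilde A_{12}$. Moreover, $\mathbb E_aW_H^2=O(1)$ for every $H$.*

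**Lemma 2 (Minors suffice).** *Under Assumption 1, for every reduced $F$ there is a linear combination $P_F$ of the $\hom_H$, with $H$ a rooted minor of $F$, such that $\mathbb E_a(P_F-W_F)^2=O(1/n)$ for $a=0,1$.*

Lemma 2 is the main step, and it gives the lower bound as well as the upper bound. By a dimension count, the $P_F$ and $Y_{12}P_F$ form a basis of the network class. This basis is asymptotically orthogonal, so no choice of weights can expose anything else.

### 2.2 From Graph Filters to Higher Orders

Now let $D\to\infty$. For graph filters the prime motifs are the paths, so

$$\gamma_{\rm filt}=\sum_{v\ge1}x^v\chi^{v+1}=\frac{x\chi^2}{1-x\chi}\qquad(x\chi<1).$$

The series diverges at the Kesten–Stigum bound $x\chi=1$.

For order $r\ge2$, write $G_r(x,\chi)$ and $\gamma_r(x,\chi)$ for the two series. Decomposing a motif into pieces gives $1+G_r=(1+\chi)e^{\gamma_r}$. Let $x_r(\chi)$ be their common radius of convergence in $x$. By Theorem 1, order-$r$ networks reach arbitrarily small error when $x>x_r$. When $x<x_r$, their limiting error is at least $\mathsf e(\gamma_r)>0$.

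**Proposition 1 (Strict hierarchy).** *For every $\chi>0$,*

$$\frac1\chi>x_2>x_3>\cdots,\qquad \frac1{er(1+\chi)^r}\le x_r\le\frac1{er\chi^r}.$$

*At order two,*

$$x_2(\chi)=\max_{\gamma>0}\frac{\gamma}{G(G-\gamma)},\qquad\text{where }G=(1+\chi)e^\gamma-1 .$$

The proof is in Appendix B.5.

**Remark 1.** With $R=G_2-\gamma_2$, the equations for order two read

$$\gamma_2=\frac{xR^2}{1-xR},\qquad 1+G_2=(1+\chi)e^{\gamma_2}.$$

The first is the graph-filter formula for an input of strength $R$. The second is the second moment of a likelihood ratio, which is an entrywise exponential of the scores. The order-two optimum thus comes from alternating a filter with an exponential, the two ingredients studied by Khalafi et al.

## 3 How Larger Networks Denoise the Whole Graph

**Problem Setup.** Only a fraction $1/k$ of the pairs are clean edges. Under Assumption 1, a constant reduction of $\ell$ therefore requires $D$ to grow with $n$. In this range we study *self-avoiding* networks, in which the summation indices within each monomial take distinct values.

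For an edge set $\alpha$ on $[n]$, write $Y^\alpha=\prod_{ij\in\alpha}Y_{ij}$, and define

$$\mathcal S_{r,D}=\mathrm{span}\{Y^\alpha:\ \alpha^+\text{ has treewidth at most }r,\ v(\alpha)\le D\}.$$

Each monomial has its own coefficient, so node identifiers are allowed.

**Lemma 3 (Finite-size bound).** *For all parameters, if $\theta=1-(D+1)/k>0$, then every $f\in\mathcal S_{r,D}$ satisfies*

$$\ell(f)\ge1-\frac1{\theta k}\,G_r\Big(\frac{n}{\theta k^2},\chi\Big).$$

**Theorem 2 (All-or-nothing denoising).** *Let Assumption 1 hold and let $r\ge2$.*

1. *If $x<x_r(\chi)$, then $\inf_{\mathcal S_{r,D}}\ell\to1$ for every $D=o(k)$.*
2. *If $x>x_r(\chi)$, then $\inf_{\mathcal S_{r,D}}\ell\to0$ for some $D=O(\log n)$.*

The next result drops Assumption 1.

**Theorem 3 (Many blocks).** *Fix $r\ge2$ and $\delta>0$. Let $k\to\infty$, and let $q\le1/2$ and $\lambda$ depend on $n$.*

1. *If $er(1+\chi)^rn/k^2\le1-\delta$, then $\inf_{\mathcal S_{r,D}}\ell\to1$ for every $D=o(k)$.*
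2. *If $\chi^rn/k^2\ge n^\delta$ and $\lambda^rn/k\ge n^\delta$, then $\inf_{\mathcal S_{r,D}}\ell\to0$ for some constant $D$. The estimator is also an ordinary order-$r$ network.*

*In particular, take $k=n^c$ with $1/2<c<1$, and flip rate $\varepsilon=n^{-b}$ with $b>0$. The loss at order $r$ tends to $0$ if $b>(2c-1)/r$, and to $1$ if $b<(2c-1)/r$.*

The proofs are in Appendices B.6–B.8.

## 4 A Numerical Example

At flip rate $\varepsilon=0.2$ we have $\chi=2.25$. The formulas of Section 2.2 give the following limits on the number of blocks.

| Architecture | Threshold for $k/\sqrt n$ |
|---|---|
| Graph filters | $1.5$ |
| Order 2 | $\approx5.76$ |
| Order 3 | between $9.6$ and $25.1$ |
| Order 4 | between $16.6$ and $59.6$ |

Interleaving entrywise nonlinearities with filters thus handles almost four times as many blocks as filters alone.

## 5 Conclusions

On block models with many blocks, the WL hierarchy of polynomial networks is a strict hierarchy of noise tolerance. Each minor-closed class of motifs has an exact error, given by its generating function. Graph filters correspond to paths, and filters combined with entrywise nonlinearities correspond to series-parallel graphs. Every further increase in order moves the threshold again.

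## A Limitations and Future Directions

Our lower bounds concern polynomial networks. They allow a final threshold, but do not cover exact softmax layers or exact eigenvector inputs. Theorem 1 keeps $D$ fixed as $n\to\infty$. The lower bounds in Theorems 2 and 3 allow growing $D$, but are proved only for self-avoiding networks. Extending Lemma 2 to polynomially small $q$ remains open. We also treat denoising only, and make no claim about the samples produced by a reverse diffusion.

## B Proofs

### B.1 Preliminaries

The rank $\mathrm{rk}(\alpha)$ of an edge set is its number of vertices minus its number of components. We have $\mathbb EA^\alpha=k^{-\mathrm{rk}(\alpha)}$ and $\mathbb E[Y_{ij}\mid z]=\sqrt\chi A_{ij}$ for $i\neq j$.

**Wick products.** Let $\kappa$ denote the joint cumulant. For any finite family of bounded variables, Wick products are defined recursively by

$$\prod_{e\in S}X_e=\sum_{\{g_1,\dots,g_t\}}\ \prod_i\kappa(X_{g_i})\ :\!X_{S\setminus\bigcup_i g_i}\!:\,. \tag{1}$$

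The sum is over collections of disjoint nonempty subsets of $S$, including the empty collection. The diagram formula (Giraitis and Surgailis, 1986) expresses $\mathbb E[X\prod_j:\!X_{S_j}\!:]$ as a sum of products of cumulants. That sum is over the partitions of $\{X\}\sqcup\bigsqcup_jS_j$ with no block contained in a single $S_j$.

**Rado's theorem** (Perfect, 1969). Let $L_1,\dots,L_t$ be subsets of a matroid. Consider independent sets whose elements can be assigned to distinct indices $i$, with each element lying in its $L_i$. The largest such set has size

$$\min_{Z\subseteq[t]}\Big[\mathrm{rk}\Big(\bigcup_{i\in Z}L_i\Big)+t-|Z|\Big].$$

**Multiple edges.** In a *rooted minor*, the branch set of each root contains that root. Since $\tilde A$ is binary,

$$Y_{ij}^t=a_t(1-\mathbf 1\{i=j\})+b_tY_{ij}$$

for constants $a_t,b_t$. Hence, for a multigraph $H$, $\hom_H$ is a linear combination of the $\hom_{H'}$ with $H'$ a simple rooted minor of $H$. It vanishes if $H$ has a loop.

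**Lemma 4.** *Consider a fixed number of bounded variables, each a function of $(A_{ij},\tilde A_{ij})$ for some pair $ij$. Suppose the graph $\Gamma$ formed by these pairs has $m$ nodes and at least two edges. Their joint cumulant vanishes unless $\Gamma$ is 2-connected, and it is $O(k^{-(m-1)})$. If $\Gamma$ is 2-connected, then*

$$\kappa(A_e:e\in\Gamma)=k^{-(m-1)}(1+O(1/k)).$$

*Proof.* If $\Gamma$ is not 2-connected, its edges split into two nonempty sets sharing at most one node. Given the label of that node, the two families are independent, and their laws do not depend on the label. They are therefore independent, and the cumulant vanishes.

Otherwise, condition on $z$ and apply the law of total cumulance. A conditional cumulant vanishes unless its variables lie on a single pair $e$, in which case it is affine in $A_e$. So it suffices to bound cumulants of variables $A_e$ that cover $\Gamma$. Every product of moments in such a cumulant equals $k^{-\sum_i\mathrm{rk}(\Gamma_i)}$ for a cover of $\Gamma$ by edge sets $\Gamma_i$, and $\sum_i\mathrm{rk}(\Gamma_i)\ge m-1$. For a nontrivial partition of the edges of a 2-connected graph this sum is at least $m$, which gives the last claim. ∎

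### B.2 Proof of Lemma 1

For a function $h$ on $\{0,1\}$, put $X=h(\tilde A_{12})\mathbf 1\{A_{12}=a\}/\mathbb P(A_{12}=a)$. Expand $\mathbb E[X\prod_{j\le t}W_{H_j}]$ by the diagram formula, and group the maps $(\varphi_j)$ by their pattern of coincidences. There are boundedly many patterns and partitions. We may assume that no edge maps to a loop.

**Size of a term.** Let $\rho$ be the number of inner vertices mapped to roots. For each image node $i\notin\{1,2\}$, let $m_i$ be its total number of preimages. Call $i$ *private* if $m_i=1$. The number of maps times the normalization is

$$(1+o(1))\,n^{\frac12\left(\sum_i(2-m_i)-\rho\right)} .$$

Only private nodes contribute a positive power, namely $n^{1/2}$ each.

Call a block *flat* if its variables lie on a single pair. A flat block has cumulant $O(1)$, since $\mathbb E|X|=O(1)$. It cannot touch a private node, because all its variables would then come from one $H_j$. Hence every private node lies in a non-flat block. By Lemma 4, we may assume that every non-flat block is 2-connected.

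A non-flat block containing $X$ has cumulant $O(n^{-s/2})$, where $s$ is its number of non-root nodes. When $a=0$ there is a further factor $1/k$.

A non-flat block without $X$ has at least two non-private nodes, counting roots. Otherwise its private nodes would induce a connected graph meeting all its edges, and the block would come from one $H_j$. If it has $s$ private nodes, its cumulant is therefore $O(n^{-(s+1)/2})$.

So every term is $O(1)$, which proves the bound on $\mathbb E_aW_H^2$. A term tends to zero unless all of the following hold:

- $\rho=0$ and every $m_i\le2$;
- every block other than that of $X$ is flat;
- the non-root nodes in the block of $X$ are exactly the private nodes.

**Surviving terms.** Now let the $H_j$ be reduced motifs. At a node with $m_i=2$, every edge lies in a flat block that involves two different motifs. The two preimages therefore belong to different motifs, and their edges are matched in pairs. At a private node, all edges lie in the block of $X$, so its non-root neighbors are private.

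Thus each piece either lies entirely in the block of $X$, or is matched isomorphically with a piece of another $H_j$. A matched pair of type $B$ contributes $\mathrm{aut}(B)$ in the limit, since $\mathrm{Var}(Y_{ij})\to1$.

If the block of $X$ is a singleton, it contributes $\mathbb E_ah$. Otherwise, let its pieces have $v$ inner vertices and $e$ edges in total. The term is negligible when $a=0$. When $a=1$, the cumulant is

$$k\,\mathbb E_1[h]\,\chi^{e/2}\,\kappa\big(A_{12},(A_{ij})_{ij\text{ in the pieces}}\big).$$

By Lemma 4, this vanishes unless every piece is prime. In that case, after multiplication by $n^{v/2}$, it tends to $\mathbb E_1[h]\prod\theta_B$.

The limit is $\mathbb E_ah$ times the Gaussian diagram formula for $\mathbb E\prod_jw_{H_j}$. So all joint moments converge. For motifs with one piece, the method of moments gives convergence in law. Every other $W_F$ differs by $o(1)$ in $L^2$ from the corresponding Hermite product in the $W_B$, again because moments converge. ∎

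### B.3 Proof of Lemma 2

**Step 1: expansion.** For nonempty $g\subseteq E(F)$, the cumulant $\kappa(Y_{\varphi(e)}:e\in g)$ depends only on the partition of $V(g)$ induced by $\varphi$. By Möbius inversion it equals

$$\sum_\pi c(g,\pi)\,\mathbf 1\{\varphi\text{ is constant on each part of }\pi\},$$

where $c(g,\pi)$ is a bounded combination of the cumulants for refinements of $\pi$. By Lemma 4, $c(g,\pi)=0$ unless the quotient $g/\pi$ is connected. Call the remaining pairs $(g,\pi)$ *atoms*. They are of two kinds.

- An *edge atom* has $|\pi|=2$, with every edge of $g$ joining the two parts. Its cost is $0$.
- Any other atom is a *cluster atom*. Its cost is $|\pi|-1$.

Lemma 4 and $Y_{ii}=0$ give $c(g,\pi)=O(n^{-\mathrm{cost}/2})$ in both cases.

A *fold* $I$ is a set of atoms with disjoint edge sets. Its *classes* are the parts of the partition of $V(F)$ generated by its atoms. We keep only folds in which the roots lie in different classes, since no map respects the others. A class is *free* if it contains no root and all edges touching it belong to atoms of $I$.

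Let $\mathrm{fr}(I)$ be the number of free classes, and let $\mathrm{rk}(I)$ be $|V(F)|$ minus the number of classes. Let $c(I)$ be the product of the atom weights and $\mathrm{cost}(I)$ the sum of their costs. Let $H_I$ be the multigraph on the non-free classes formed by the edges outside the atoms.

Apply (1) to the edges outside $I$. This gives

$$n^{-v(F)/2}\,c(I)\,n^{\mathrm{fr}(I)}\hom_{H_I}=\sum_{\Phi\supseteq I}a_\Phi W_{H_\Phi}, \tag{2}$$

where $\Phi$ runs over folds and $a_\Phi=c(\Phi)\,n^{(\mathrm{fr}(\Phi)-\mathrm{rk}(\Phi))/2}$. Thus $a_\Phi=O(n^{\Delta(\Phi)/2})$, with

$$\Delta=\mathrm{fr}-\mathrm{rk}-\mathrm{cost},\qquad\Delta(\emptyset)=0 .$$

**Step 2: subtraction.** Call a pair of vertices a *link* of an atom if they lie in one of its parts. Then $\mathrm{rk}(I)$ is the graphic rank of the links of $I$, so it is submodular on the subsets of a fixed fold $\Phi$. The cost is additive. Also, $\mathrm{fr}(I)$ counts the free classes of $\Phi$ for which $I$ contains every atom touching the class, so it is supermodular. Hence $\Delta$ is supermodular.

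Call $I$ *closed* if $\Delta(I)\ge\Delta(J)$ for all $J\subseteq I$. If $I\subseteq\Phi$ is closed and $J\subseteq\Phi$, then

$$\Delta(J\cup I)\ge\Delta(J)+\Delta(I)-\Delta(J\cap I)\ge\Delta(J).$$

Applying this twice shows that a union of two closed subsets of $\Phi$ is closed. So $\Phi$ has a largest closed subset $\Phi^\circ$. Every maximizer of $\Delta$ among the subsets of $\Phi$ is closed. Therefore, if $\Phi\ne\emptyset$ and $\Phi^\circ=\emptyset$, then $\Delta(\Phi)\le-1$.

Define $\mu$ recursively on closed folds by $\sum_{J\subseteq I,\ J\text{ closed}}\mu(J)=\mathbf 1\{I=\emptyset\}$, and set

$$P_F=n^{-v(F)/2}\sum_{I\text{ closed}}\mu(I)\,c(I)\,n^{\mathrm{fr}(I)}\hom_{H_I}.$$

By (2), $P_F=\sum_{\Phi:\,\Phi^\circ=\emptyset}a_\Phi W_{H_\Phi}$. The empty fold gives $W_F$, and every other coefficient is $O(n^{-1/2})$. Lemma 1 gives the stated error bound.

**Step 3: closed folds give minors.** Let $I$ be closed. It remains to show that $H_I$, ignoring loops and multiplicities, is a rooted minor of $F$.

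Group the classes into *cells* by joining classes that touch a common cluster atom. A cell is *free* if all its classes are free. The cluster atoms of a cell with $t$ classes have total cost at least $t-1$. Let $s(U)$ be the number of free classes in a cell $U$ minus this total cost. Then $s(U)\le1$ for free cells, $s(U)\le0$ for the others, and

$$\Delta(I)=\sum_Us(U)-\mathrm{rk}(I).$$

For a set $Z$ of free cells, let $J_Z$ consist of the atoms touching them. Then $\Delta(J_Z)\ge\sum_{U\in Z}s(U)-\mathrm{rk}(J_Z)$. Since $I$ is closed,

$$\mathrm{rk}(I)\le\mathrm{rk}(J_Z)+\#\{\text{free cells outside }Z\}.$$

For each free cell $U$, let $L_U$ be the set of links of the atoms touching $U$. Rado's theorem now gives a forest of links that spans every class, with each link assigned to a different free cell $U$ and lying in $L_U$.

If the link assigned to $U$ lies in another cell $U'$, call $U$ a *child* of $U'$. The corresponding atom touches two cells, so it is an edge atom whose other part lies in $U$. Hence both ends of the link have neighbors in $U$. Each free cell has at most one parent, and non-free cells have none. The descendants of a non-free cell therefore form a tree.

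For such a descendant $U$, let $T(U)$ be the union of $U$ and its own descendants. We show by induction from the leaves that $T(U)$ is connected in $F$. The link assigned to $U$ lies outside $U$, so every forest link inside $U$ is assigned to a child $U''$. The connected set $T(U'')$ joins the two ends of that link. Each class of $U$ thus lies in one component of $T(U)$. The cluster atoms connect these classes, because each quotient $g/\pi$ is connected.

For each non-free class $C$, take $C$ together with the sets $T(U)$ for the cells assigned to its forest links. These sets are connected and pairwise disjoint. They are the required branch sets. ∎

### B.4 Proof of Theorem 1

Let $\mathcal A$ be the set of reduced motifs with $F^+\in\mathcal M$ and $v(F)\le D$. An isolated inner vertex multiplies $\hom_F$ by $n$, and the edge $12$ multiplies it by $Y_{12}$. Hence $\mathcal N=\mathcal N(\mathcal M,D)$ has dimension at most $2|\mathcal A|$, and it is closed under multiplication by functions of $\tilde A_{12}$.

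By Lemma 2, $\mathcal N$ contains $P_F$ and $Y_{12}P_F$ for all $F\in\mathcal A$. By Lemma 1, their Gram matrix tends to a diagonal matrix with entries $\mathrm{aut}(F)$, under both $\mathbb P_0$ and $\mathbb P$. For large $n$ they therefore form a basis of $\mathcal N$.

**Classification error.** Write any $f_n\in\mathcal N$ as

$$f_n=\sum_{b\in\{0,1\}}\mathbf 1\{\tilde A_{12}=b\}\sum_{F\in\mathcal A}c_{b,F}P_F .$$

We may rescale each nonzero vector $(c_{b,F})_F$ to unit length without changing the sign of $f_n$. Pass to a subsequence on which each vector is always zero or converges. A nonzero limit gives a nonzero polynomial in the Gaussian variables $\xi_B$, which has no atom at zero. Thus $\mathrm{err}(f_n)$ converges to the error of a test based on $(\tilde A_{12},\xi)$.

In that experiment, $\tilde A_{12}$ and $\sum_B\theta_B\xi_B/\mathrm{aut}(B)$ are sufficient. The second statistic has law $N(a\gamma,\gamma)$, where $\gamma=\gamma_{\mathcal M,D}$. The error is therefore at least $\mathsf e(\gamma)$. To attain this value, substitute $P_B$ for $\xi_B$ in the log-likelihood ratio.

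**Frobenius loss.** Since $\mathcal N$ contains the constants,

$$1-\inf_{\mathcal N}\ell=\frac{1-1/k}{k}\,\sup_{f\in\mathcal N}\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\mathrm{Var}f}.$$

Index $Y_{12}P_F$ by $F^+$. By Lemma 1, the difference of the two means of the basis element indexed by $H$ tends to $(x^{v(H)}\chi^{e(H)})^{1/2}$ if $H$ is essential, and to $0$ otherwise. The supremum therefore tends to $G_{\mathcal M,D}$. ∎

### B.5 Proof of Proposition 1

**Bounds.** The number of labeled $r$-trees on $N$ vertices is $\binom Nr(r(N-r)+1)^{N-r-2}$ (Beineke and Pippert, 1969). Take $N=v+2$. A motif with $F^+$ of treewidth at most $r$ lies in a spanning $r$-tree, or in the complete graph if $N\le r+1$. There are at most $(rN)^v\le e^2(er)^vv!$ such host graphs, each with at most $rv+1$ edges. Hence

$$G_r(x,\chi)\le e^2(1+\chi)\sum_{v\ge0}\big(erx(1+\chi)^r\big)^v. \tag{3}$$

Conversely, fix an $r$-clique containing both roots. It extends to $(rj+1)^{j-1}$ different $r$-trees with $j$ further labeled vertices. All are essential and have $rj+\binom r2$ edges. So $G_r=\infty$ when $erx\chi^r>1$.

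**Strictness.** Take a motif counted by $G_r$. On each edge of a chosen subset, glue a copy of $K_{r+2}$ with $r$ new vertices. The result is counted by $G_{r+1}$. The new vertices are exactly the inner vertices of degree $r+1$ that lie in an $(r+2)$-clique, so the construction is injective. Put $\zeta=x^r\chi^{\binom{r+2}2-1}/r!$. Since essential motifs have $e>v$,

$$G_{r+1}(x,\chi)\ge G_r\big(x,\chi(1+\zeta)\big)\ge G_r\big(x(1+\zeta),\chi\big).$$

Letting $x\uparrow x_{r+1}$ gives $x_{r+1}<x_r$. Gluing triangles on paths gives $x_2<1/\chi$ in the same way.

**Order two.** The essential motifs are the two-terminal series-parallel networks, and the prime ones are the series networks (see Bodirsky et al., 2007). Splitting a series network at its first cut vertex gives $\gamma_2=x(G_2-\gamma_2)G_2$. With $G=(1+\chi)e^\gamma-1$, the map $\gamma\mapsto x(G-\gamma)G$ is a power series with nonnegative coefficients. So $\gamma_2$ is its least nonnegative fixed point, and is finite exactly when a fixed point exists. This is the stated formula. ∎

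### B.6 Proof of Lemma 3

Let $\bar A=A_{12}-1/k$. For an essential edge set $\alpha$, let $R_\alpha$ be the event that its nodes have pairwise distinct labels. If $v(\alpha)\le D$, then $\mathbb P(R_\alpha)\ge\theta^{v(\alpha)+1}$. Define

$$u=\sum_\alpha\chi^{|\alpha|/2}c_\alpha\frac{\mathbf 1_{R_\alpha}}{\mathbb P(R_\alpha)}Y^\alpha,\qquad c_\alpha=\mathbb E[A^\alpha\bar A]=\Big(1-\frac1k\Big)k^{-v(\alpha)-1}.$$

The sum is over the essential $\alpha$ allowed in $\mathcal S_{r,D}$. Given labels in $R_\alpha$, the variables $Y_e$, $e\in\alpha$, have mean $0$ and variance $1$. The summands of $u$ are therefore orthogonal. Each motif $F$ has at most $n^{v(F)}/\mathrm{aut}(F)$ copies, so

$$\mathbb Eu^2\le\frac{(1-1/k)^2}{\theta k^2}\,G_r\Big(\frac n{\theta k^2},\chi\Big).$$

We claim that $\mathbb E[Y^\beta u]=\mathbb E[Y^\beta\bar A]$ for every allowed $\beta$. After conditioning on the labels, this reads

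$$\sum_{\alpha\subseteq\beta\text{ essential}}c_\alpha\,\mathbb E[A^{\beta\setminus\alpha}\mid R_\alpha]=\mathbb E[A^\beta\bar A].$$

If $\beta$ does not connect the roots, both sides vanish. Otherwise, let $\beta^*$ be the union of its paths between the roots. Every $\alpha$ in the sum lies in $\beta^*$.

If $\alpha\ne\beta^*$, then by 2-connectivity $\beta^*\setminus\alpha$ contains a path between two distinct nodes of $\alpha$. These nodes have different labels on $R_\alpha$, so the term vanishes.

Finally, each component of $\beta\setminus\beta^*$ meets $\beta^*$ in at most one node. Thus $A^{\beta\setminus\beta^*}$ is independent of the labels on $\beta^*$, and both sides equal $c_{\beta^*}\mathbb EA^{\beta\setminus\beta^*}$. This proves the claim.

For $f\in\mathcal S_{r,D}$, put $f_0=f-1/k$. Then

$$\mathbb E(f-A_{12})^2=\mathrm{Var}(A_{12})+\mathbb Ef_0^2-2\,\mathbb E[f_0u]\ge\mathrm{Var}(A_{12})-\mathbb Eu^2 .$$

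Dividing by $\mathrm{Var}(A_{12})$ completes the proof. ∎

### B.7 Proof of Theorem 2

Part 1 follows from Lemma 3. For part 2, write $x$ for $n/k^2$.

**The estimator.** A *gadget* is an essential motif of treewidth at most $r$ that contains the edge $12$. It is 2-connected or a single edge. Give it weight $w(F)=x^{v(F)}\chi^{e(F)}/\mathrm{aut}(F)$. These weights sum to $\chi e^{\gamma_r}=\infty$. Fix a finite family of gadgets whose total weight $g$ satisfies $xg\ge2$ for large $n$. The constants $C$ below depend only on this family and the model parameters.

Join the roots by two disjoint paths of length $L\ge2$, and call their $2L$ edges *slots*. Replace each slot by an independent gadget with law $w/g$. Then embed the inner vertices injectively and uniformly in $[n]\setminus\{1,2\}$. The resulting graph $\alpha$ is essential, has bounded degrees and $O(L)$ nodes, and $\alpha^+$ has treewidth at most $r$. Set

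$$f=\mathbb E_\alpha\big[k^{v(\alpha)}\chi^{-|\alpha|/2}Y^\alpha\big].$$

Then $\mathbb E[f\mid z_1,z_2]=A_{12}$, so $\mathbb E(f-A_{12})^2=\mathbb Ef^2-1/k$. It suffices to show that $\mathbb Ef^2\le(1+o(1))/k$.

**Overlaps.** We have $\mathbb E[Y_e^2\mid z]=1+\tau A_e$ for a constant $\tau$. For two copies $\alpha,\beta$,

$$\mathbb E[Y^\alpha Y^\beta]=\chi^{|\alpha\triangle\beta|/2}\sum_{\eta\subseteq\alpha\cap\beta}\tau^{|\eta|}\,k^{-\mathrm{rk}((\alpha\triangle\beta)\cup\eta)} .$$

Let $O$ be the graph on the common nodes with edge set $(\alpha\cap\beta)\setminus\eta$. *Mark* its nodes that touch $(\alpha\triangle\beta)\cup\eta$. Let $O$ have $s$ inner nodes and $b$ marks.

Every component of $(\alpha\triangle\beta)\cup\eta$ has at least two marks. To see this, extend one of its edges in both directions along a path of $\alpha$ or $\beta$ between the roots, stopping at the first common nodes. The rank is therefore at least $v(\alpha)+v(\beta)-2s+\lceil b/2\rceil$. Also $|\eta|\le Cb$.

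Say that $\alpha$ *carries* a marked graph $O$ containing both roots if $O\subseteq\alpha$ and each unmarked node of $O$ has all its $\alpha$-edges in $O$. Let $Q(O)$ be the probability of this event. Both copies carry their overlap, and the terms with $s=0$ contribute at most $1/k$. Hence

$$\mathbb Ef^2\le\frac1k+\sum_{O:\,s\ge1}C^b\,k^{2s-\lceil b/2\rceil}\chi^{-e(O)}Q(O)^2. \tag{4}$$

**Two estimates.** Let $\Lambda_b$ denote a quantity of the form $(CL)^{C(b+1)}$. A graph carried by $\alpha$ is determined by its marks, its edges at the marks, and which components of $\alpha$ minus the marks it contains. So

$$\sum_{O\text{ with }b\text{ marks}}Q(O)\le\Lambda_b. \tag{5}$$

Now fix $O$ and suppose that $\alpha$ carries it. At most $2b$ slots contain a mark. Every other gadget lies inside $O$ or is disjoint from it, and this status is constant along each arc of consecutive unmarked slots.

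Specify the marked slots, their gadgets, the placement in $O$ of their nodes and edges that belong to $O$, and the status of each arc. There are at most $\Lambda_b$ choices. The rest of $O$ consists of disjoint chains of gadgets with known endpoints. The block decomposition of these chains determines their gadgets $F_1,\dots,F_h$ and the terminals of each. When $b=0$, the same holds up to exchanging the two halves of $\alpha$.

Each choice has probability at most

$$2n^{-s}\prod_{j\le h}\frac{w(F_j)\,\mathrm{aut}(F_j)}{g},$$

provided $L=O(\log n)$. Moreover,

$$s=h+\sum_jv(F_j)+O(b+1),\qquad e(O)=\sum_je(F_j)+O(b).$$

Using $xg\ge2$ and $h\ge s/C-C(b+1)$, we obtain

$$Q(O)\le\Lambda_b\,2^{-s/C}\chi^{e(O)}k^{-2s}. \tag{6}$$

**Summation.** By (5) and (6), the terms of (4) with $b\ge3$ total at most $(\log n)^{O(1)}k^{-2}=o(1/k)$.

Suppose $b\le2$ and $s\ge1$. We claim that $O$ contains all inner nodes of one half of $\alpha$. The inner nodes of each half induce a connected graph, so this is clear if both roots are marked. If a root is unmarked, both halves have an inner node in $O$, and a half without an inner mark lies in $O$. In the remaining case each half has one inner mark and both roots are unmarked. Every unmarked node is then joined to a root by a path avoiding the marks, so $O$ contains all nodes.

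Thus $s\ge L-1$, and these terms total at most $(CL)^C2^{-L/C}$. This is $o(1/k)$ when $L$ is a sufficiently large multiple of $\log n$. ∎

### B.8 Proof of Theorem 3

**Part 1.** The hypothesis and $r\ge2$ give $1+\chi\le k/\sqrt n$. Lemma 3 and (3) then give $\ell(f)\ge1-O(n^{-1/2})$.

**Part 2.** Let $m=n/k\ge n^\delta$. Let $S$ range over the $r$-tuples of distinct nodes that begin with $1,2$. Call $S$ *pure* if its labels all agree. For $w\notin S$, put

$$t_w=k\lambda^{-r}\prod_{i\in S}(\tilde A_{iw}-q).$$

Given the labels on $S$, the $t_w$ are independent and identically distributed, with mean $\mathbf 1\{S\text{ is pure}\}$. Their conditional second moment is at most

$$k^2\lambda^{-2r}\Big(q^r+\frac rk(q+\lambda)^r\Big)\le C\Big(\frac{k^2}{\chi^r}+\frac{k}{\lambda^r}\Big)\le Cn^{1-\delta}.$$

Fix an integer $M>2(r+1)/\delta$. Let $U_S$ be the average of $t_{w_1}\cdots t_{w_M}$ over distinct $w_1,\dots,w_M\notin S$. Expand the square according to the number of shared indices. Conditionally on the labels of $S$, this gives

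$$\mathbb E(U_S-1)^2=O(n^{-\delta})\ \text{ if $S$ is pure},\qquad \mathbb EU_S^2=O(n^{-\delta M})\ \text{ otherwise}.$$

Set $f=m^{-(r-2)}\sum_SU_S$, and let $N$ be the number of pure tuples. We split $f-A_{12}$ into three terms.

- The tuples that are not pure contribute $L^2$ norm $O(n^{r-\delta M/2})=o(1/n)$.
- We have $N=0$ when $A_{12}=0$. When $A_{12}=1$, $N$ is a falling factorial of a $\mathrm{Binomial}(n-2,1/k)$ variable. So $\mathbb E(N/m^{r-2}-A_{12})^2=o(1/k)$.
- Except with probability $e^{-\Omega(m)}$ we have $N\le(2m)^{r-2}$, and always $|U_S|\le n^M$. By Cauchy–Schwarz, $m^{-(r-2)}\sum_{S\text{ pure}}(U_S-1)$ has second moment $O(n^{-\delta}/k)$.

Hence $\ell(f)\to0$. Each monomial of $f$ has a tree decomposition with bags $S\cup\{w_j\}$, so $f\in\mathcal S_{r,r+M}$. By Newton's identities, $U_S$ is a polynomial in the power sums $\sum_wt_w^j$. So $f$ is also an ordinary order-$r$ network.

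For edge flips, $\lambda\to1$ and $\chi=(1+o(1))n^b$. Thus $\chi^rn/k^2=(1+o(1))n^{rb+1-2c}$, which gives the last assertion. ∎
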